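# A one-bit dichotomy for information-theoretic independent component analysis with many unskewed sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact population cost of information-theoretic independent component analysis (ICA) on a large number $n$ of channels, without an orthogonality constraint. The nonlinearity is smooth, odd and strictly monotonic, with derivatives of polynomial growth. The sources are unskewed and have uniformly bounded moments, and their kurtoses share a sign and stay away from zero. We show that one bit, the agreement of this sign with that of a nonzero Gaussian coefficient of the nonlinearity, decides between two behaviours. If the signs match, then at every local minimum at least $cn^{\eta}$ sources each supply a fixed fraction of the power of a different output, where $\eta>0$ is a small absolute constant. If they do not, there is a local minimum at which every output is spread over order $n$ sources and is nearly Gaussian, even when all correct solutions are stable. For the cubic nonlinearity on super-Gaussian sources, and the tanh nonlinearity on identically distributed strongly sub-Gaussian sources, every local minimum is of this kind. We also construct a log-concave source of zero kurtosis for which the averaged natural gradient algorithm fails from a random whitened start with probability tending to one, although it uses the exact likelihood.

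*Keywords:* Independent component analysis; Nonlinearity; One-bit matching; Global convergence; Hadamard matrices

## 1. Introduction

In the ICA problem one observes $x=As$, where $A$ is an unknown non-singular $n\times n$ matrix and $s_1,\dots,s_n$ are independent sources of zero mean and unit variance. A de-mixing matrix $W$ produces the outputs $y=Wx=Vs$. A *correct solution* is a matrix $V$ with exactly one nonzero entry in each row and column.

The maximum likelihood and information maximization approaches [3,6] minimize, up to an additive constant,

$$J(V)=-\ln|\det V|+\sum_{i=1}^n E[G(v_i^Ts)],\tag{1}$$

where $v_i^T$ is the $i$th row of $V$ and $e^{-G}$ is proportional to a model density. We take $G(0)=0$ and call $\psi=G'$ the nonlinearity; it is $-h$ in the notation of [8]. We study the averaged form of the natural gradient algorithm [3],

$$\dot V=\big(I-E[\psi(y)y^T]\big)V=-[\nabla J(V)]V^TV.\tag{2}$$

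Cheung and Xu [8] determined all equilibrium points for two channels and $\psi(t)=t^3$. According to the sign of a joint kurtosis, the minima are either the correct solutions (their Group A) or scaled $2\times2$ Hadamard matrices (their Group B). Their wider aim was to learn which sources a given nonlinearity can separate.

The one-bit-matching conjecture of Xu, Cheung and Amari (see [15]) proposes that only the signs of the kurtoses matter. The supporting theorems [15,16,21] concern a criterion truncated at fourth order. For the exact cost, Ge and Ma [10] found spurious solutions numerically even under matching. Moreover, the stability condition for the correct solutions [2] is in general not a condition on kurtosis. It has therefore been unclear what the kurtosis sign controls when $\psi$ is not cubic.

We answer this question for many channels. Let $Z$ be standard Gaussian, and define $\sigma>0$ and $\beta_0$ by

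$$E[\sigma Z\,\psi(\sigma Z)]=1,\qquad \beta_0=E[\psi'''(\sigma Z)].\tag{3}$$

Since $\sigma^2\beta_0=\operatorname{Cov}(\psi'(\sigma Z),Z^2)$, this number is positive for the cubic and negative for tanh. Let $k_j=E[s_j^4]-3$ and fix $\varepsilon_0>0$. We call the sources *matched* if $\beta_0k_j\le-\varepsilon_0$ for all $j$, and *mismatched* if $\beta_0k_j\ge\varepsilon_0$ for all $j$. The *share* of source $j$ in output $i$, and the *concentration* of output $i$, are

$$p_{ij}=\frac{v_{ij}^2}{|v_i|^2},\qquad R_i=\sum_jp_{ij}^2\in[1/n,1].\tag{4}$$

For smooth monotonic nonlinearities and unskewed sources with bounded moments (assumptions (N) and (S) below), we prove the following when $n$ is large.

- With matched sources, every local minimum *weakly recovers* at least $cn^\eta$ sources: each has a share, bounded below independently of $n$, in a different output (Theorem 9).
- With mismatched sources, there is a trapping region containing a local minimum with $R_i\le C/n$ for every $i$ (Theorem 11). Matching is thus necessary for global convergence.
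- In the two classical mismatched cases, every local minimum has $R_i\le C/n$ (Theorem 13). This is the $n$-channel form of Group B.

The first statement gives weak recovery only, and the exponent we obtain is small.

The closest earlier results are of two kinds. First, fourth-order coefficients are known to govern the initial escape of one-unit ICA rules in high dimension [19,20]. We treat the equilibrium points of the whole network, where some outputs may be far from Gaussian and no expansion determines the cost. Second, Boumal [7] and Jin [13] proved that the local maxima of $\sum q_{ij}^4$ on the orthogonal group are the signed permutations, as conjectured in [22]. We use a projected version of the rank-two rotation in [13]. The choice of a largest entry made there is not available to us, because we have no sign information at large entries. We replace it by a covering argument over all scales. Hadamard-like extrema of entrywise norms are studied in [5].

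Section 2 derives properties of the cost function that are uniform in $n$. Section 3 proves the main theorems. Section 4 gives two examples, including the failure of the exact likelihood from a random start. Section 5 concludes.

## 2. Properties of the cost function and algorithm

We assume the following throughout.

**(N)** The function $\psi$ is odd and infinitely differentiable, $\psi'(t)>0$ for $t\ne0$, and each derivative of $\psi$ grows at most polynomially.

**(S)** The sources are independent, with $E[s_j]=E[s_j^3]=0$ and $E[s_j^2]=1$. For each $r$, the moment $E|s_j|^r$ is bounded independently of $j$ and $n$.

The constants $c,C,n_0$ and those implicit in $O(\cdot)$ may change from line to line. They depend only on $\psi$, the moment bounds and $\varepsilon_0$, or on the source law when all sources have the same law. They never depend on $n$. The function $r\mapsto E[rZ\psi(rZ)]$ increases from $0$ to $\infty$ with positive derivative, so $\sigma$ is well defined.

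An equilibrium point is called *stable* if the Hessian of $J$ there is positive semidefinite. This includes every local minimum.

### 2.1. Scale of a single channel

In Sections 2.1 and 2.2, $y=v^Ts$ is a single output. We call $v$ *normalized* if $E[y\psi(y)]=1$. Every row of an equilibrium point is normalized.

We use the zero-bias transform [11]: there is a variable $s_j^*$ with $E[s_jf(s_j)]=E[f'(s_j^*)]$ for smooth $f$ whose derivative grows polynomially. In particular,

$$E[s_j^*]=0,\qquad E[s_j^{*2}]=1+k_j/3\ge1/3,$$

and the moments of $s_j^*$ are uniformly bounded. Write $y^{(j)}$ for $y$ with $s_j$ replaced by an independent $s_j^*$, and $y^{(jl)}$ when two sources are replaced. Put

$$\gamma=E[\psi'(y)],\qquad d_j=E[\psi'(y^{(j)})],\qquad m_j=1-d_j/\gamma .$$

The gradient of $E[G(y)]$ then has components

$$b_j=E[\psi(y)s_j]=d_jv_j=\gamma(1-m_j)v_j.\tag{5}$$

**Lemma 1** (Scale). *For normalized $v$, the numbers $|v|$, $\gamma$ and $d_j$ lie in $[c,C]$.*

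**Proof.** By Rosenthal's inequality, each moment of $y/|v|$ and $y^{(j)}/|v|$ is uniformly bounded. Both variables have variance at least $1/3$. By the Paley–Zygmund and Chebyshev inequalities, each has absolute value in $[1/4,C]$ with probability at least $c$.

Hence $1=E[y\psi(y)]\ge c|v|\psi(|v|/4)$, which bounds $|v|$ above. The inequality $t\psi(t)\le C(t^2+|t|^r)$, valid for some $r\ge2$, bounds $|v|$ below. The bounds on $\gamma$ and $d_j$ now follow from (N). □

### 2.2. Expansions for a single channel

**Lemma 2** (Gaussian replacement). *Let $r\ge4$ be even, and suppose that the first $r-1$ moments of each source agree with those of $Z$. Put $\kappa_j=E[s_j^r]-E[Z^r]$. For bounded $|v|$ and a fixed smooth $f$ with derivatives of polynomial growth,*

$$E[f(y)]-E[f(|v|Z)]=\frac{E[f^{(r)}(|v|Z)]}{r!}\sum_j\kappa_jv_j^r+O\Big(\sum_j|v_j|^{r+1}\Big).$$

*Under* (S) *this always applies with $r=4$ and $\kappa_j=k_j$.*

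**Proof.** Following Lindeberg, replace the sources by Gaussians one at a time. By Taylor's formula, step $j$ contributes
$$\kappa_jv_j^rE[f^{(r)}(Y_j)]/r!+O(|v_j|^{r+1}),$$
where $Y_j$ is the current sum without its $j$th term. The same estimate applied to $f^{(r)}$ gives
$$E[f^{(r)}(Y_j)]=E[f^{(r)}(|v|Z)]+O\Big(v_j^2+\sum_lv_l^r\Big).$$
Finally, $(\sum v_j^r)^2\le|v|^2\sum v_j^{2r-2}\le C\sum|v_j|^{r+1}$. □

**Lemma 3.** *Let $v$ be normalized and $\beta=E[\psi'''(y)]$. Then*

$$m_j=-\frac{\beta k_j}{6\gamma}v_j^2+O(|v_j|^3),\qquad \beta=\beta_0+O(\|v\|_\infty^2).\tag{6}$$

*If $H=E[\psi'(y)ss^T]$ and $b^Tx=0$, then*

$$\gamma^{-1}x^THx=|x|^2-3\sum_jm_jx_j^2+O\Big(\|v\|_\infty\sum_jv_j^2x_j^2\Big).\tag{7}$$

**Proof.** Taylor expansion about $y-v_js_j$ gives

$$d_j-\gamma=\tfrac16\beta k_jv_j^2+O(|v_j|^3),\qquad H_{jj}-\gamma=\tfrac12\beta(k_j+2)v_j^2+O(|v_j|^3).$$

Lemma 2 with $f(t)=t\psi(t)$ shows that $|v|=\sigma+O(\|v\|_\infty^2)$. Applying it again with $f=\psi'''$ completes (6).

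For $j\ne l$ we have $H_{jl}=v_jv_lE[\psi'''(y^{(jl)})]$. Replacing $s_j$ by $s_j^*$ does not change the expectation of a function affine in $s_j$. Taylor's formula with second-order remainder in each of the two variables therefore yields

$$E[\psi'''(y^{(jl)})]=\beta+\epsilon_j+\epsilon_l+O(v_j^2v_l^2),\qquad \epsilon_j=E[\psi'''(y^{(j)})]-\beta=O(v_j^2).$$

With $w=\sum|v_j|^3|x_j|$, summation gives

$$x^THx=\gamma|x|^2+\frac\beta2\sum_jk_jv_j^2x_j^2+\beta(v^Tx)^2+O\Big(|v^Tx|\,w+w^2+\sum_j|v_j|^3x_j^2\Big).$$

By (5), the condition $b^Tx=0$ means that $v^Tx=\sum m_jv_jx_j=O(w)$. Also
$$w^2\le\sum_j v_j^4\sum_j v_j^2x_j^2\le C\|v\|_\infty\sum_j v_j^2x_j^2.$$
Together with (6), this proves (7). □

### 2.3. A necessary condition for stability

Let $V$ be an equilibrium point, and attach the index $i$ to the quantities belonging to row $i$. The equilibrium equation reads $(d_{ij}v_{ij})=V^{-T}$. Hence $\sum_id_{ij}v_{ij}^2=1$, and Lemma 1 gives

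$$\sum_iv_{ij}^2\le C\quad\text{for every }j.\tag{8}$$

Define matrices $U$ and $\Phi$ by $u_{ij}=\sqrt{\gamma_i}\,v_{ij}$ and $\Phi_{ij}=m_{ij}u_{ij}$. The equilibrium equation becomes $U-\Phi=U^{-T}$, so

$$T:=UU^T-I=\Phi U^T,\qquad \chi_i:=T_{ii}=\gamma_i|v_i|^2-1=\sum_jm_{ij}u_{ij}^2.\tag{9}$$

**Lemma 4.** *If $V$ is stable, $\Omega$ is skew-symmetric and $X=\Omega U$, then*

$$\operatorname{tr}(\Omega T\Omega^T)\ge\sum_{i,j}\big(3m_{ij}-C\|v_i\|_\infty v_{ij}^2\big)x_{ij}^2.\tag{10}$$

**Proof.** Let $\Gamma=\operatorname{diag}(\gamma_i)$. The second derivative of $J$ in the direction $\Gamma^{-1/2}X$ is

$$\operatorname{tr}(\Omega^2)+\sum_i\gamma_i^{-1}x_i^TH_ix_i .$$

We have $b_i^Tx_i=\sqrt{\gamma_i}\,(XU^{-1})_{ii}=0$, so (7) applies to every row. It remains to note that $\operatorname{tr}(\Omega^2)+\sum|x_i|^2=\operatorname{tr}(\Omega T\Omega^T)$. □

**Corollary 5.** *Suppose that $L\ge2$ channels of a stable equilibrium point have $\chi_i\le0$. Then each of them has $\chi_i\ge-C/(L-1)$.*

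**Proof.** Take $\Omega=e_ie_{i'}^T-e_{i'}e_i^T$. Since $|m_{ij}|\le Cv_{ij}^2$, inequality (10) gives
$$\chi_i+\chi_{i'}\ge-C\sum_jv_{ij}^2v_{i'j}^2.$$
Sum over the other $L-1$ channels $i'$ and use (8). □

**Remark 6.** At a correct solution, $\chi_i$ is the usual local stability index of a source [2]. Corollary 5 needs no matching assumption. It shows that at most $1+C/t$ outputs of any stable equilibrium point can have index below $-t$, however many channels there are.

### 2.4. Limits of trajectories

The next lemma is standard.

**Lemma 7.** *Trajectories of* (2) *from non-singular initial points exist for all $t\ge0$. If $J$ is real-analytic, then from almost every initial point they converge to a stable equilibrium point. This applies when $\psi$ is a polynomial, and when $\psi$ is real-analytic and the sources are bounded.*

**Proof.** We have $E[G(v^Ts)]\ge c|v|-C$ and $|\det V|\le\prod|v_i|$. Thus the sublevel sets of $J$ are compact sets of non-singular matrices, and (2) does not leave them. Since (2) is a gradient flow in a smooth metric, Łojasiewicz's theorem gives convergence when $J$ is analytic [1].

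At an equilibrium point that is not stable, the linearized flow has a positive eigenvalue. By the centre-stable manifold theorem, the points whose forward orbits stay in a small neighbourhood of it form a null set. Countably many such neighbourhoods cover these equilibrium points, and preimages of null sets under the integer-time maps are null (compare [14]). □

## 3. The many-channel case and global convergence analysis

### 3.1. Stable equilibrium points with matched sources

Let the sources be matched and let $V$ be stable. Call row $i$ *diffuse* if $\|v_i\|_\infty\le\delta_0$, where $\delta_0$ is a small constant. Let $N$ be the number of other rows. We seek a lower bound on $N$, so we may assume $N<n$.

In this subsection $U$ and $\Phi$ denote the $(n-N)\times n$ submatrices formed by the diffuse rows, and $T$ denotes the corresponding principal submatrix. Equation (9) still holds.

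For small $\delta_0$, matching and (6) give $cu_{ij}^2\le m_{ij}\le Cu_{ij}^2$ on diffuse rows. Rotating these rows only, we obtain from (10)

$$\operatorname{tr}(\Omega T\Omega^T)\ge2.9\sum_{i,j}m_{ij}(\Omega U)_{ij}^2\ge0.\tag{11}$$

By Lemma 1 and (8), the absolute row and column sums of $\Phi$ are at most $C\delta_0$. The same bound then holds for its operator norm, and (9) gives $\|U\|^2\le1+C\delta_0\|U\|$. We fix $\delta_0$ so small that also

$$\|U\|^2\le1.01,\qquad|u_{ij}|\le0.01.\tag{12}$$

A *line* is a row or a column of $U$. Let $\ell(\lambda)$ be the least number of lines that cover all positions with $m_{ij}>\lambda$, and put
$$\nu(\lambda)=1+N+\ell(\lambda).$$
This function is nonincreasing. Since $m_{ij}<1$, we have $\nu(1)=N+1$.

**Lemma 8** (Covering inequality). *For every $\lambda>0$,*

$$\int_0^\lambda\nu(\mu)\,d\mu\le5000\,\lambda\,\nu(\lambda).\tag{13}$$

**Proof.** Write $\nu=\nu(\lambda)$, fix a smallest cover, and let $z_j$ be the $j$th column of $U$.

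*Step 1: rotations that fix the cover.* For orthonormal $\xi,\xi'$, the choice $\Omega=\xi\xi'^T-\xi'\xi^T$ in (11) gives $\xi^TT\xi+\xi'^TT\xi'\ge0$. Hence $T$ has at most one negative eigenvalue.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the following vectors: the $e_i$ of the covering rows, the $z_j$ of the covering columns, and the negative eigenvector if there is one. Then

$$\operatorname{rank}\Pi\ge n-\nu,\qquad\operatorname{rank}(I-\Pi)\le\nu,\qquad S:=\Pi T\Pi\succeq0.$$

Put $\alpha_i=e_i^TSe_i$, $\alpha_j'=z_j^TSz_j$ and $\tau=\operatorname{tr}S$. These numbers are nonnegative, and

$$\sum_i\alpha_i=\tau,\qquad\sum_j\alpha_j'\le1.01\,\tau.\tag{14}$$

*Step 2: few lines are affected by the projection.* Call row $i$ *good* if $|\Pi e_i|^2\ge0.99$, and column $j$ *good* if $|\Pi z_j|^2\ge0.99$. Call the other lines *bad*. Since $\sum_i(1-|\Pi e_i|^2)\le\nu$, at most $100\nu$ rows are bad.

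The nonzero eigenvalues of $U^T\Pi U$ are those of $\Pi UU^T\Pi=\Pi+S$, so they are at least $1$. Thus $U^T\Pi U$ dominates an orthogonal projection $P$ of rank at least $n-\nu$. Then $|\Pi z_j|^2\ge P_{jj}$ and $\sum_j(1-P_{jj})\le\nu$, so at most $100\nu$ columns are bad.

*Step 3: a bound at the crossing of two good lines.* Let row $i$ and column $j$ be good, and put $\xi=\Pi e_i$ and $\xi'=\Pi z_j$. By (12), the inner product

$$\rho=\xi^T\xi'=u_{ij}-(e_i-\xi)^T(z_j-\xi')$$

satisfies $|\rho|\le0.01+\sqrt{0.01\cdot0.02}<0.03$. For $\Omega=\xi\xi'^T-\xi'\xi^T$ we get

$$(\Omega U)_{ij}=|\xi|^2|\xi'|^2-\rho^2\ge0.979.$$

Since $S\succeq0$, we also have

$$\operatorname{tr}(\Omega T\Omega^T)=|\xi|^2\alpha_j'+|\xi'|^2\alpha_i-2\rho\,\xi^TS\xi'\le1.04(\alpha_i+\alpha_j').$$

Keeping only the $(i,j)$ term in (11) yields

$$m_{ij}\le0.4(\alpha_i+\alpha_j').\tag{15}$$

*Step 4: a bound on the trace.* Let $\Phi^\circ$ be $\Phi$ with the covering lines set to zero, and let $F$ be the sum of $m_{ij}u_{ij}^2$ over the uncovered positions.

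Uncovered positions have $m_{ij}\le\lambda$, and each line of $U$ has squared norm at most $1.01$. The bad lines therefore contribute at most $202\lambda\nu$ to $F$. Applying (14) and (15) to the remaining positions gives

$$F\le0.82\,\tau+202\,\lambda\nu.\tag{16}$$

The matrix $\Pi U$ vanishes on the covering lines. By (9), in the Frobenius inner product,

$$\tau=\langle\Phi^\circ,\Pi U\rangle=F-\langle\Phi^\circ,(I-\Pi)U\rangle.$$

Here $\|\Phi^\circ\|_{\rm F}^2\le\lambda F$ and $\|(I-\Pi)U\|_{\rm F}^2\le1.01\nu$. Hence

$$\tau\le F+\sqrt{1.01\lambda\nu F}\le1.1F+3\lambda\nu.$$

Combining this with (16) gives $\tau\le2300\lambda\nu$.

*Step 5: covers at smaller scales.* By (15), the positions with $m_{ij}>\mu$ are covered by the bad lines, the rows with $\alpha_i>\mu$, and the columns with $\alpha_j'>\mu$. Thus

$$\nu(\mu)\le201\nu+\#\{i:\alpha_i>\mu\}+\#\{j:\alpha_j'>\mu\}.$$

By (14), the integral over $(0,\lambda)$ is at most $201\lambda\nu+2.01\tau\le5000\lambda\nu$. □

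Inequality (13) can be integrated as in the hole-filling method of elliptic regularity theory.

**Theorem 9** (Weak recovery). *Assume* (N) *and* (S), *and let the sources be matched. There are constants $c,\delta>0$ and $n_0$, and an absolute constant $\eta>0$, with the following property. For $n\ge n_0$, every stable equilibrium point has at least $cn^\eta$ positions $(i,j)$, in distinct rows and distinct columns, with $p_{ij}\ge\delta$.*

**Proof.** Let $\eta=1/5000$ and $\Theta(\lambda)=\int_0^\lambda\nu$. Lemma 8 says that $\lambda\Theta'\ge\eta\Theta$ almost everywhere, so $\lambda^{-\eta}\Theta(\lambda)$ is nondecreasing. For $\lambda\le1$ it follows that

$$\lambda\nu(\lambda)\le\Theta(\lambda)\le\lambda^\eta\Theta(1)\le5000(N+1)\lambda^\eta.\tag{17}$$

Take $\lambda=c_1/n$. An uncovered position has $u_{ij}^2\le C\lambda$. For small $c_1$, these positions carry at most $n/4$ of $\|U\|_{\rm F}^2$. The covering lines carry at most $1.01\ell(\lambda)$. On the other hand, $\|U\|_{\rm F}^2\ge n-N$, because $\chi_i\ge0$ on diffuse rows. Hence $\nu(\lambda)\ge n/2$, and (17) gives $N+1\ge cn^\eta$.

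Each of the $N$ remaining rows has an entry with $|v_{ij}|>\delta_0$. By Lemma 1, its share is at least a constant $\delta$. By (8), a column contains at most $C/\delta_0^2$ such entries. We can therefore choose $cN$ of them in distinct rows and columns. □

### 3.2. Spurious solutions with mismatched sources

We need a substitute for a Hadamard matrix in every large order. The following lemma is proved in the Appendix; related constructions appear in [12].

**Lemma 10.** *There are orthogonal matrices $Q_n=(q_{ij})$ of order $n$ with $\sum_{i,j}(q_{ij}^2-1/n)^2\to0$.*

**Theorem 11** (Gaussianizing traps). *Assume* (N) *and* (S), *let the sources be mismatched, and let $n\ge n_0$. There is a compact set with nonempty interior that trajectories of* (2) *cannot leave, and that contains a local minimum of $J$ but no correct solution. Every stable equilibrium point in it satisfies, for all $i$,*

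$$R_i\le\frac Cn,\qquad\max_jp_{ij}\le\frac C{\sqrt n},\qquad\sup_t\Big|\Pr\Big(\frac{y_i}{|v_i|}\le t\Big)-\Pr(Z\le t)\Big|\le\frac C{\sqrt n}.\tag{18}$$

**Proof.** Let $g(r)=E[G(rZ)]-\ln r$. Then $g''>0$ and $g'(\sigma)=0$. Write $r_i=|v_i|$, and let $\tilde V$ have rows $v_i^T/r_i$. We have

$$\hat J(V):=J(V)-ng(\sigma)=-\ln|\det\tilde V|+\sum_i[g(r_i)-g(\sigma)]+\sum_iE[G(y_i)-G(r_iZ)].\tag{19}$$

Put $\pi_j=\sum_ip_{ij}$, so that $\sum\pi_j=n$. By Hadamard's inequality for the columns of $\tilde V$, the first term is at least $\frac12\sum_j(\pi_j-1-\ln\pi_j)$.

Suppose that all $r_i\in[\sigma/2,2\sigma]$. The second term is then at least $c\sum(r_i-\sigma)^2$. By Lemma 2, row $i$ contributes to the third term

$$\sum_jw_jp_{ij}^2+O\Big(|r_i-\sigma|R_i+\sum_jp_{ij}^{5/2}\Big),\qquad w_j=\frac{\sigma^4\beta_0k_j}{24}\in[c,C].$$

We split the product $|r_i-\sigma|R_i$ by Young's inequality and use $R_i^2\le\sum_jp_{ij}^3$. With $\theta(p)=p^2-Cp^{5/2}$, this gives

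$$\hat J(V)\ge\frac12\sum_j(\pi_j-1-\ln\pi_j)+c\sum_i(r_i-\sigma)^2+\sum_{i,j}w_j\theta(p_{ij}).$$

Choose a small $\delta_1<1$ such that $\theta''\ge1$ on $[0,\delta_1]$. Let $\mathcal K$ be the set of non-singular $V$ with all $r_i\in[\sigma/2,2\sigma]$ and all $p_{ij}\le\delta_1$. For $p\le\delta_1$ and large $n$,

$$\theta(p)\ge\theta(1/n)+\theta'(1/n)(p-1/n)+\tfrac12(p-1/n)^2.$$

Insert this in the preceding bound. The constant terms sum to $\bar w-O(n^{-1/2})$, where $\bar w$ is the mean of the $w_j$. The linear terms sum to $\sum_ja_j(\pi_j-1)$ with $0\le a_j\le C/n$. For $a\ge0$ and $\pi>0$,

$$\tfrac12(\pi-1-\ln\pi)+a(\pi-1)\ge\tfrac12\ln(1+2a)-a\ge-a^2.$$

Consequently, on $\mathcal K$,

$$\hat J(V)\ge\bar w-Cn^{-1/2}+c\sum_i(r_i-\sigma)^2+c\sum_{i,j}(p_{ij}-1/n)^2.\tag{20}$$

If one of the constraints defining $\mathcal K$ is tight and $n$ is large, then $\hat J\ge\bar w+c_2$ for a constant $c_2>0$.

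At $V=\sigma Q_n$, the first two terms of (19) vanish and $\max p_{ij}\to0$. Lemmas 2 and 10 give $\hat J(\sigma Q_n)=\bar w+o(1)$. Hence

$$\{V\in\mathcal K:\hat J(V)\le\bar w+c_2/2\}$$

is compact, has nonempty interior, and lies in the interior of $\mathcal K$. Trajectories cannot leave it, since $J$ decreases along them. A minimizer of $J$ on this set is a local minimum of $J$.

If $\delta_1$ is small enough, mismatch, (6) and (9) give $\chi_i\le-cR_i$ at every equilibrium point in $\mathcal K$. At a stable one, Corollary 5 with $L=n$ gives $R_i\le C/n$. The other bounds in (18) follow from $p_{ij}\le R_i^{1/2}$ and the Berry–Esseen bound $C\sum_jp_{ij}^{3/2}\le CR_i^{1/2}$. □

By (4), the order $1/n$ in (18) is the smallest possible. Theorems 9 and 11 together identify what the kurtosis sign controls.

**Corollary 12** (One-bit dichotomy). *Assume* (N) *and* (S), *and let all sources have the same law, with $\beta_0k\ne0$. The largest share is bounded away from zero, uniformly over all $n$ and all local minima of $J$, if and only if $\beta_0k<0$. If $\beta_0k>0$, then for every large $n$ the algorithm* (2) *fails to separate on a nonempty open set of initial points.*

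**Proof.** Apply the two theorems for $n\ge n_0$. For $n<n_0$, the largest share is at least $1/n_0$. □

### 3.3. Global convergence analysis

When $J$ is analytic, Lemma 7 shows that Theorem 9 describes the limit of almost every trajectory. We now give the corresponding global statement for the two classical mismatches.

Following [18], call a non-Gaussian source *strongly sub-Gaussian* if it has an even density $f$, nonincreasing on $[0,\infty)$, with $\ln f(\sqrt t)$ concave. Examples are the uniform density and densities proportional to $\exp(-a|s|^q)$ with $q>2$.

**Theorem 13.** *Assume* (S), *let $n\ge2$, and suppose that either*

- *$\psi(t)=t^3$ and $k_j\ge\varepsilon_0$ for all $j$; or*
- *$\psi(t)=a_1\tanh(a_2t)$ with $a_1,a_2>0$, and the sources have a common strongly sub-Gaussian law.*

*Then every stable equilibrium point satisfies* (18). *In the first case, and in the second case for bounded sources, the algorithm* (2) *converges to such a point from almost every initial point.*

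**Proof.** By Corollary 5 and Lemma 7, it suffices to show that $\chi\le-c\sum v_j^4$ for every normalized $v$. In the first case,
$$\chi=3|v|^4-E[y^4]=-\sum_j k_jv_j^4.$$

In the second case, (9) gives $\chi=-\sum(d_j-\gamma)v_j^2$, so we need $d_j-\gamma\ge cv_j^2$. The Stein kernel

$$\zeta(s)=\frac1{f(s)}\int_{|s|}^\infty tf(t)\,dt=\frac12\int_0^\infty\frac{f(\sqrt{s^2+u})}{f(s)}\,du$$

satisfies $E[s\varphi(s)]=E[\zeta(s)\varphi'(s)]$. It has mean one and is nonincreasing in $|s|$. It is not constant, because the source is not Gaussian. With $y'=y-v_js_j$ and $K(x)=E[\psi'(x+y')]$, we have

$$d_j-\gamma=\operatorname{Cov}\big(K(v_js_j),\zeta(s_j)\big).$$

Sums of independent symmetric unimodal variables are symmetric unimodal. Hence $y'$ is uniform on $[-\varrho,\varrho]$ for a random $\varrho\ge0$ with $E[\varrho^2]\le C$. For $\psi=\tanh$ and $x\ge0$,

$$-K'(x)=E\left[\frac{\sinh(2\varrho)\sinh(2x)}{2\varrho\cosh^2(\varrho+x)\cosh^2(\varrho-x)}\right]\ge2x\,E[\operatorname{sech}^4(\varrho+x)],$$

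where the integrand is extended continuously to $\varrho=0$. General $a_1,a_2$ only rescale this formula. Thus $K$ is even and decreasing on $[0,\infty)$, and $-K'(x)\ge cx$ on any fixed bounded interval $[0,x_0]$.

For independent copies $s,s'$ of the source, the covariance equals

$$\tfrac12E\big[(K(v_js)-K(v_js'))(\zeta(s)-\zeta(s'))\big].$$

The integrand is nonnegative. On $|s|,|s'|\le L$ it is at least $c_Lv_j^2|s^2-s'^2|\,|\zeta(s)-\zeta(s')|$. For a sufficiently large fixed $L$, this has expectation at least $cv_j^2$ on that event. □

**Remark 14.** In the cubic case of Theorem 13, the link with Group B is exact. Let $\Lambda=3\,\mathbf 1\mathbf 1^T+\operatorname{diag}(k_j)$ and $\bar q_j=n^{-1}\sum_iv_{ij}^2$. Hadamard's and Jensen's inequalities give

$$J(V)\ge-\frac12\sum_j\ln(n\bar q_j)+\frac n4\,\bar q^T\Lambda\bar q .$$

Equality holds exactly when the columns are orthogonal and $v_{ij}^2=\bar q_j$ for all $i,j$. The right side has a unique minimizer $q^*$. Whenever Hadamard matrices of order $n$ exist, the global minima are therefore precisely these matrices with column $j$ scaled by $\sqrt{q_j^*}$. For $n=2$ they are Solutions B1–B8 of [8].

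## 4. Demonstration on two examples

### 4.1. Stable correct solutions do not prevent trapping

Let $\psi=\tanh$, and let each source take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. At a correct equilibrium point the outputs take the values $0,\pm a$, where $a\tanh a=2$. Hence $E[y_i^2]>2$ and $\gamma_i>1/2$, so all channels have the same index $\chi>0$.

In relative coordinates, the Hessian consists of positive diagonal terms and the blocks

$$\begin{bmatrix}1+\chi&1\\1&1+\chi\end{bmatrix}.$$

All $2^nn!$ correct equilibrium points are thus strict local minima, for every $n$. However, $k=-1$ and $\beta_0<0$, so Theorem 11 applies. For every large $n$, this system also has a local minimum with nearly Gaussian outputs.

### 4.2. The exact likelihood from a random start

When the kurtosis vanishes, a mismatch at sixth order produces a trap that contains most random initial points. This can happen even when the model density is the true one.

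**Theorem 15.** *There is a smooth, symmetric, log-concave, non-Gaussian density proportional to $e^{-G}$, with zero kurtosis and with $\psi=G'$ satisfying* (N), *for which the following holds. Let all sources have this density, scaled to unit variance, so that the global minima of $J$ are correct solutions. Let $n\ge n_0$, and let $V(0)$ be uniformly distributed on the orthogonal group. With probability at least $1-15n^{-1/2}$, the trajectory of* (2) *satisfies*

$$\sup_{t\ge0}\max_{i,j}p_{ij}(t)\le Cn^{-1/6}.$$

**Proof.** Let $He_r$ be the monic Hermite polynomials, and write $\langle\varphi\rangle_r=E[\varphi(Z)He_r(Z)]$. Choose even, smooth, compactly supported functions $\varphi,\varphi_4,\varphi_6$ such that, for $r=0,2,4,6$,

$$\langle\varphi\rangle_r=0,\qquad\langle\varphi_4\rangle_r=\delta_{4r},\qquad\langle\varphi_6\rangle_r=\delta_{6r}.$$

We also take $\varphi\ne0$, supported where $He_6>0$. These choices are possible because the four polynomials are linearly independent on every interval. Put $A_r=\frac12\langle\varphi^2\rangle_r$, so that $A_6>0$. Up to an additive constant, define

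$$G(t)=\tfrac12t^2+\varepsilon\varphi(t)+\varepsilon^2\big(a\varphi_4(t)+\tfrac12A_6\varphi_6(t)\big),\qquad|a-A_4|\le1.$$

For small $\varepsilon$ we have $G''\ge1/2$, and (N) holds. Gaussian integration by parts gives $\sigma=1$ and $E[G^{(6)}(Z)]=\varepsilon^2A_6/2>0$.

Under the density proportional to $e^{-G}$, the means of $He_2$, $He_4$ and $He_6$ are, respectively,

$$O(\varepsilon^2),\qquad\varepsilon^2(A_4-a)+O(\varepsilon^3),\qquad\tfrac12\varepsilon^2A_6+O(\varepsilon^3).$$

The fourth and sixth cumulants differ from the last two means by $O(\varepsilon^4)$. Fix a small $\varepsilon$, and use the intermediate value theorem to choose $a$ so that the fourth cumulant vanishes. The standardized source then agrees with $Z$ in its first five moments and has a larger sixth moment.

Up to a constant, $J$ is the Kullback–Leibler divergence of the output law from the product model. This divergence vanishes at a multiple of the identity, so the global minima are correct solutions by identifiability [9].

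Now apply Lemma 2 with $r=6$ in (19), whose first term is nonnegative. There is $\delta_2>0$ such that

$$\hat J(V)\ge c\sum_i(r_i-1)^2+c\sum_{i,j}p_{ij}^3\tag{21}$$

whenever all $|r_i-1|\le\delta_2$ and all $p_{ij}\le\delta_2$. The same lemma gives $\hat J(Q)\le C\sum q_{ij}^6$ for every orthogonal $Q$.

For uniformly distributed $Q$,

$$E\sum_{i,j}q_{ij}^6=\frac{15n}{(n+2)(n+4)}\le\frac{15}n.$$

Thus $\sum q_{ij}^6\le n^{-1/2}$ with the stated probability. On this event, for large $n$, the trajectory starts inside the region where (21) holds, with $\hat J\le Cn^{-1/2}$. It cannot reach the boundary of the region, where $\hat J\ge c$. Hence $\sum p_{ij}(t)^3\le Cn^{-1/2}$ for all $t\ge0$. □

## 5. Conclusions

The two solution groups that Cheung and Xu found for two channels have a counterpart for every nonlinearity satisfying (N) with $\beta_0\ne0$. For many unskewed sources whose kurtoses share a sign and stay away from zero, local minima with only vanishing shares exist exactly when that sign is mismatched. Local stability of the correct solutions does not exclude them. With a matched sign, every local minimum weakly recovers polynomially many sources.

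The results concern the population cost and the averaged algorithm. The exponent $\eta=1/5000$ has not been optimized, and we do not know whether $n^\eta$ can be replaced by $n$. Skewed sources, and networks that combine nonlinearities of both signs, are not covered.

## Appendix. Nearly flat orthogonal matrices

We prove Lemma 10. Paley's constructions [17] give a Hadamard matrix of order $2(q+1)$ for every odd prime $q$. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime [4]. Hence there is a Hadamard matrix of order $M=n+d$ with $0\le d=O(n^{0.525})$.

Divide it by $\sqrt M$, and let $D$ be an $n\times n$ corner. Both $I-DD^T$ and $I-D^TD$ are positive semidefinite, with diagonal entries $d/M$. Take a singular value decomposition $D=O_1\Sigma O_2^T$ and put $Q_n=O_1O_2^T$. Then

$$Q_n-D=O_1(I-\Sigma)O_2^T,\qquad0\preceq I-\Sigma\preceq I-\Sigma^2.$$

The Cauchy–Schwarz inequality gives $|(Q_n-D)_{ij}|\le d/M$. Also $\|Q_n-D\|_{\rm F}^2\le\operatorname{tr}(I-\Sigma^2)\le d$. Therefore

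$$\sum_{i,j}(Q_n-D)_{ij}^4\le d^3/M^2\to0.$$

Since $\sum D_{ij}^4\le1$, Minkowski's inequality gives $\sum q_{ij}^4\le1+o(1)$. Finally, $\sum(q_{ij}^2-1/n)^2=\sum q_{ij}^4-1$. □

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] S.-I. Amari, T.-P. Chen, A. Cichocki, Stability analysis of learning algorithms for blind source separation, Neural Networks 10 (1997) 1345–1351.

[3] S.-I. Amari, A. Cichocki, H.H. Yang, A new learning algorithm for blind signal separation, in: Advances in Neural Information Processing Systems 8, 1996, pp. 757–763.

[4] R.C. Baker, G. Harman, J. Pintz, The difference between consecutive primes, II, Proc. London Math. Soc. 83 (2001) 532–562.

[5] T. Banica, I. Nechita, Almost Hadamard matrices: the case of arbitrary exponents, Discrete Appl. Math. 161 (2013) 2367–2379.

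[6] A.J. Bell, T.J. Sejnowski, An information-maximization approach to blind separation and blind deconvolution, Neural Comput. 7 (1995) 1129–1159.

[7] N. Boumal, Maximizing the 4-norm over orthogonal matrices has a benign landscape, Race to the Bottom (blog), 2024, modified 2026.

[8] C.C. Cheung, L. Xu, Some global and local convergence analysis on the information-theoretic independent component analysis approach, Neurocomputing 30 (2000) 79–102.

[9] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[10] F. Ge, J. Ma, Spurious solution of the maximum likelihood approach to ICA, IEEE Signal Process. Lett. 17 (2010) 655–658.

[11] L. Goldstein, G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Ann. Appl. Probab. 7 (1997) 935–952.

[12] P. Jaming, M. Matolcsi, On the existence of flat orthogonal matrices, Acta Math. Hungar. 147 (2015) 179–188.

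[13] D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431, 2026.

[14] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

[15] Z.-Y. Liu, K.-C. Chiu, L. Xu, One-bit-matching conjecture for independent component analysis, Neural Comput. 16 (2004) 383–399.

[16] J. Ma, Z. Liu, L. Xu, A further result on the ICA one-bit-matching conjecture, Neural Comput. 17 (2005) 331–334.

[17] R.E.A.C. Paley, On orthogonal matrices, J. Math. and Phys. 12 (1933) 311–320.

[18] J.A. Palmer, K. Kreutz-Delgado, S. Makeig, Strong sub- and super-Gaussianity, in: Latent Variable Analysis and Signal Separation, Springer, 2010.

[19] M. Rattray, G. Basalyga, Scaling laws and local minima in Hebbian ICA, in: Advances in Neural Information Processing Systems 14, 2002.

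[20] F. Ricci, L. Bardone, S. Goldt, Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions, arXiv:2503.23896, 2025.

[21] L. Xu, One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics, Neural Comput. 19 (2007) 546–569.

[22] Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma, Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group, J. Mach. Learn. Res. 21 (165) (2020) 1–68.
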